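# A SHORT PROOF OF THE GENERALIZATION ERROR BOUNDS FOR PENALIZED A-LEARNING OF DYNAMIC TREATMENT REGIMES

Claude

*Autonomous unpublished manuscript*

Penalized A-learning estimates a dynamic treatment regime by a backward sequence of Lasso regressions. Oh, Qian and Cheung (2022) bounded the value lost by the estimated regime, for any number of stages and treatments and without assuming a correct model. We give a short proof of both inequalities in their main theorem. One deterministic lemma yields a linear recursion for the estimation error, and it covers the full model and the treatment effect model at once. A factor of two saved in passing from prediction error to value removes the need for a sharp oracle inequality. The only probability inequality quoted is Bernstein's. The resulting constants are smaller than the original ones, and a squared factorial in the number of stages disappears.

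*MSC2020 subject classifications.* Primary 62J07; secondary 62P10.
*Key words and phrases.* A-learning, Lasso, margin condition, backward induction.

## 1. Introduction

Patients with a chronic illness are treated repeatedly, and the best next treatment depends on what has happened so far. A dynamic treatment regime (DTR) specifies this choice at every stage. Its value is the mean total outcome that it produces. For a regime estimated from data, one wants to know how far its value can fall below the optimum.

The two standard regression methods are Q-learning (Watkins (1989), Murphy (2005)) and A-learning (Murphy (2003), Blatt, Murphy and Zhu (2004), Robins (2004)). For a single decision with many covariates, Qian and Murphy (2011) proved value bounds for $l_1$-penalized least squares. For several decisions, Shi et al. (2018) studied A-learning with the Dantzig selector, and Cheng, Chen and Wang (2026) developed asymptotic inference for a penalized form of Q-learning. In Markov decision processes, Hao et al. (2020) analyzed Lasso fitted Q-iteration, and Hu, Kallus and Uehara (2021) derived fast rates from a margin condition.

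Our subject is Theorem 2 of Oh, Qian and Cheung (2022), hereafter OQC, which extends the bounds of Qian and Murphy to many stages. Theirs is the only proof that we know. It passes through an oracle inequality with leading constant one, which rests on five lemmas proved in a supplement. Two of the lemmas give an $l_1$ bound and a prediction bound, one lemma for all coefficients and one for the treatment coefficients. The other three are concentration bounds. Our comparisons refer to the main article, where these lemmas are stated.

The proof given here is simpler for two reasons. First, a wrong decision involves two distinct treatments, and using this fact improves the value inequality by a factor of two in the squared error. That factor pays for a triangle inequality. The sharp oracle inequality, and the $l_1$ rates needed for its cross term, can then be dropped. Second, we measure the error in a norm that is adapted to the Lasso optimality conditions and also controls the next pseudo-outcome. In this norm, one short lemma gives

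$$
\text{error}_t\le \lambda_t\sqrt{\text{sparsity}_t/\tau_t}+\sqrt{2S}\sum_{s>t}\text{error}_s ,
$$

both for all coefficients and for the treatment coefficients alone. Summing a geometric series finishes the argument. Along the way we avoid an orthogonality relation that the original proof uses and that can fail before the last stage (Remark 3).

Several ingredients are borrowed. The value identity is from Murphy (2005). The margin argument and the idea of a separate bound for the treatment coefficients are from Qian and Murphy (2011) and OQC. The backward induction and, up to their thresholds, the concentration events are those of OQC. The span seminorm is standard in dynamic programming (Puterman (1994)). Arguing from the Lasso optimality conditions follows Koltchinskii, Lounici and Tsybakov (2011). Comparing Gram matrices up to a squared $l_1$ norm follows van de Geer and Bühlmann (2009); see also Loh and Wainwright (2012).

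Section 2 describes the estimator. Section 3 states the bounds and deduces the theorem of OQC with its printed constants. Section 4 concludes, and the two appendices contain the remaining proofs.

## 2. Penalized A-learning

We observe $n$ independent copies of $(O_1,A_1,\dots,O_T,A_T,O_{T+1})$ with law $P$. The treatment $A_t$ lies in a finite set $\mathcal A_t$, the history is $H_t=(O_1,A_1,\dots,O_t)$, and the outcome $Y_t$ is an integrable function of $H_{t+1}$. A DTR $\pi=(\pi_1,\dots,\pi_T)$ assigns $A_t=\pi_t(H_t)$. Its value is $V(\pi)=E_\pi\sum_tY_t$, and $\pi^o$ denotes a maximizer of $V$. Three conditions are in force throughout.

(C1) The observed variables equal the potential ones under the treatments received.

(C2) Given $H_t$, the treatment $A_t$ is independent of the potential variables.

(C3) $p_t(a|h)=P(A_t=a\mid H_t=h)\ge S^{-1}$ for all $t,h,a$.

Thus the law of a trajectory under $\pi$ is obtained from $P$ by replacing each $p_t(\cdot|h)$ with the point mass at $\pi_t(h)$. Starting from $V^o_{T+1}=0$, put

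$$
Q_t^o(H_t,A_t)=E[Y_t+V_{t+1}^o(H_{t+1})\mid H_t,A_t],\qquad V_t^o(H_t)=\max_aQ_t^o(H_t,a).
$$

The centered treatment effect is $U_t^o=Q_t^o-E[Q_t^o\mid H_t]$.

The working model for $Q_t^o$ is

$$
\Phi_t^{\mathsf T}\theta_t=\Phi_{t1}(H_t)^{\mathsf T}\theta_{t1}+\Phi_{t2}(H_t,A_t)^{\mathsf T}\theta_{t2},
$$

where $\Phi_t=(\phi_{t1},\dots,\phi_{tJ_t})^{\mathsf T}$ and $\Phi_{t1}$ consists of the first $J_{t1}$ entries. For functions $f=(f_1,\dots,f_T)$, define the pseudo-outcome

$$
\tilde Y_t(f)=Y_t+\sum_{s>t}\Big[Y_s+\max_af_s(H_s,a)-f_s(H_s,A_s)\Big].
$$

We write $\tilde Y_t(\theta)$ when $f_s=\Phi_s^{\mathsf T}\theta_s$. Let $\mathbb P_n$ be the sample average and let $w_{tj}\ge0$ be fixed weights. For $t=T,\dots,1$, take

$$
\hat\theta_t\in\arg\min_{\vartheta}\Big\{\mathbb P_n\big[\tilde Y_t(\hat\theta)-\Phi_t^{\mathsf T}\vartheta\big]^2+\lambda_t\sum_jw_{tj}|\vartheta_j|\Big\}.\tag{2.1}
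$$

The estimated rule $\hat\pi_t(H_t)$ maximizes $\Phi_t(H_t,a)^{\mathsf T}\hat\theta_t$ over $a$, or equivalently $\Phi_{t2}(H_t,a)^{\mathsf T}\hat\theta_{t2}$.

We write $\|f\|^2=Ef^2$, with any estimates held fixed, and $\|f\|_n^2=\mathbb P_nf^2$. The $l_1$ norm of a vector $v$ is $|v|_1$, and $v_B$ is $v$ with the coordinates outside $B$ set to zero.

## 3. Generalization error bounds

### 3.1. From prediction error to value

The span of a function $f(H_t,A_t)$ is

$$
\operatorname{sp}(f)=\max_af(H_t,a)-\min_af(H_t,a).
$$

Adding a function of $H_t$ to $f$ does not change it. If the span is nonzero, the maximum and the minimum occur at different treatments. Together with (C3), this gives

$$
\operatorname{sp}(f)^2\le2\sum_af(H_t,a)^2\le2S\,E[f^2\mid H_t].\tag{3.1}
$$

Also, both $\max_af_s-\max_af'_s$ and $(f_s-f_s')(H_s,A_s)$ lie between the minimum and the maximum of $(f_s-f'_s)(H_s,\cdot)$. Hence

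$$
|\tilde Y_t(f)-\tilde Y_t(f')|\le\sum_{s>t}\operatorname{sp}(f_s-f_s').\tag{3.2}
$$

The margin condition requires constants $C>0$ and $\alpha\ge0$ such that, for all $t$ and $\epsilon>0$,

$$
P\big(0<V_t^o(H_t)-Q_t^o(H_t,a)\le\epsilon\text{ for some }a\in\mathcal A_t\big)\le C\epsilon^\alpha.\tag{3.3}
$$

Put

$$
\nu=\frac{1+\alpha}{2+\alpha},\qquad C_{1,t}=(2+\alpha)\big[2^{2\alpha}(1+\alpha)^{-(1+\alpha)}S^{(2+\alpha)t-1}C\big]^{1/(2+\alpha)}.
$$

**THEOREM 1.** *Assume (3.3). Let $f_1,\dots,f_T$ be square integrable, and let $\pi_t(H_t)$ maximize $f_t(H_t,\cdot)$ for each $t$. Then*

$$
V(\pi^o)-V(\pi)\le\sum_{t=1}^TC_{1,t}\Big(\tfrac12\|f_t-Q_t^o\|^2\Big)^{\nu}.
$$

*The same inequality holds with $U_t^o$ in place of $Q_t^o$.*

The proof is in Appendix A. Theorem 1 of OQC is this statement without the factor $1/2$.

### 3.2. Bounds for the estimated regime

Define the population coefficients backward by

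$$
\theta_t^*=\arg\min_\vartheta E\big[\tilde Y_t(\theta^*)-\Phi_t^{\mathsf T}\vartheta\big]^2,\tag{3.4}
$$

and let $\bar w_{tj}=w_{tj}+1_{w_{tj}=0}$. We use the assumptions of OQC. They hold for every $t$ and $j$, with positive constants $c,\sigma,\eta,u,b$.

(A1) The error $\varepsilon_t=\tilde Y_t(Q^o)-Q_t^o(H_t,A_t)$ has mean zero, is independent of $(H_t,A_t)$, and satisfies $E|\varepsilon_t|^l\le l!\,c^{l-2}\sigma^2/2$ for all integers $l\ge2$.

(A2) The matrix with entries $E[\phi_{tj}\phi_{tk}]/(\bar w_{tj}\bar w_{tk})$ has smallest eigenvalue $\tau_t>0$.

(A3) $\|Q_t^o-\Phi_t^{\mathsf T}\theta_t^*\|_\infty\le\eta$ and $\|\phi_{tj}\|_\infty\le u\bar w_{tj}$.

(A4) $\|\phi_{tj}\|\le b\bar w_{tj}$.

Let $J=\max_tJ_t$ and

$$
I_t(\theta_t)=\{j:w_{tj}=0\text{ or }\theta_{tj}\ne0\},\qquad I_{t2}(\theta_t)=\{j\in I_t(\theta_t):j>J_{t1}\}.
$$

For $0<g\le1$, let $\Theta_g$ be the set of $\theta=(\theta_1,\dots,\theta_T)$ such that, for every $t$,

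$$
\begin{gathered}
\|\Phi_t^{\mathsf T}(\theta_t-\theta_t^*)\|_\infty\le\eta,\qquad
\|\Phi_t^{\mathsf T}(\theta_t-\theta_t^*)\|\le\frac{5-4g}{21b}\lambda_t,\\
\frac{|I_t(\theta_t)|}{\tau_t}\le\frac{g^2}{288bu}\sqrt{\frac{n}{2\log[3TJ(J+1)n]}}.
\end{gathered}\tag{3.5}
$$

The oracle set $\Theta$ of OQC is the case $g=(21b-10)/(21b-8)$, for which $(5-4g)/(21b)=1/(21b-8)$. Finally, put

$$
q=5S+4,\qquad L_t=[1+2(T-t)]\max\{c,\sigma,\eta\}.
$$

**THEOREM 2.** *Assume (3.3) and (A1)–(A4). Suppose that $\Theta_g$ is nonempty, that*

$$
n\ge\frac{8u^2\log(12TJn)}{9b^2},\qquad \lambda_t\ge96\sqrt2\,bL_t\sqrt{\frac{\log(12TJ_tn)}{n}}\quad\text{for all }t,\tag{3.6}
$$

*and that $\lambda_t^2\ge q\lambda_{t+1}^2$ for $t<T$. Then, with probability at least $1-1/n$,*

$$
V(\pi^o)-V(\hat\pi)\le\min_{\theta\in\Theta_g}\sum_{t=1}^TC_{1,t}\Big(\|\Phi_t^{\mathsf T}\theta_t-Q_t^o\|^2+15\max_{s\ge t}q^{s-t}\frac{|I_s(\theta_s)|\lambda_s^2}{\tau_s}\Big)^\nu.\tag{3.7}
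$$

*If also $E[\Phi_{t2}\mid H_t]=0$ a.s. for every $t$, then, with probability at least $1-1/n$,*

$$
V(\pi^o)-V(\hat\pi)\le\min_{\theta\in\Theta_g}\sum_{t=1}^TC_{1,t}\Big(\|\Phi_{t2}^{\mathsf T}\theta_{t2}-U_t^o\|^2+15\max_{s\ge t}q^{s-t}\frac{|I_{s2}(\theta_s)|\lambda_s^2}{\tau_s}\Big)^\nu.\tag{3.8}
$$

PROOF. The counts $|I_t|$ and $|I_{t2}|$ are lower semicontinuous. So $\Theta_g$ is closed, it is bounded by (A2), and each minimum is attained at a nonrandom $\theta$. Fix the minimizer in (3.7). Apply Theorem 1 to $f_t=\Phi_t^{\mathsf T}\hat\theta_t$ and use

$$
\tfrac12\|\Phi_t^{\mathsf T}\hat\theta_t-Q_t^o\|^2\le\|\Phi_t^{\mathsf T}\theta_t-Q_t^o\|^2+\|\Phi_t^{\mathsf T}(\hat\theta_t-\theta_t)\|^2.
$$

Theorem 3 in Appendix B bounds the last term and gives (3.7). For (3.8), fix its minimizer and do the same with $f_t=\Phi_{t2}^{\mathsf T}\hat\theta_{t2}$ and $U_t^o$. □

We now recover the theorem of OQC. Its constants presuppose $b>10/21$, as Remark 2 explains. With $g=(21b-10)/(21b-8)\in(0,1)$, they are

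$$
K_1=\frac{64(105b-38)^2}{81(21b-8)^2}+\frac{32b(105b-38)}{3(21b-8)(21b-10)},\qquad
K_2=\Big(3-\frac{g^2}9\Big)^2+\frac{2b}{21b-8}\Big(\frac{81}{g^2}-3\Big),
$$

together with $c_{t,t}=\bar c_{t,t}=1$ and, for $s>t$,

$$
\begin{aligned}
c_{t,s}&=\frac{2(105b-38)}{9(21b-8)}(5S+3)(T-t)^2c_{t+1,s},\\
\bar c_{t,s}&=2(T-t)^2(S+1)\Big(\frac{81}{16g^2}\max_{r>t}\frac{\bar c_{t+1,r}}{c_{t+1,r}}+1\Big)\Big(3-\frac{g^2}9\Big)\bar c_{t+1,s}.
\end{aligned}
$$

**COROLLARY 1** (Theorem 2 of OQC). *With these constants, assume (3.3), (A1)–(A4) and (3.6). Suppose that $\Theta=\Theta_g$ is nonempty and that $\lambda_t^2\ge c_{t,s}\lambda_s^2$ for all $s\ge t$. Then both conclusions of Theorem 2 hold with $(15,q^{s-t})$ replaced by $(K_1,c_{t,s})$ in (3.7) and by $(K_2,\bar c_{t,s})$ in (3.8).*

PROOF. If $S<2$, then (C3) allows only one treatment at each stage, and no value is lost. Let $S\ge2$. Since $(105b-38)/(21b-8)>5$ and $0<g<1$,

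$$
K_1>\frac{1600}{81}>15,\qquad K_2>\Big(\frac{26}9\Big)^2+\frac{156}{21}>15,
$$

$$
\frac{c_{t,s}}{c_{t+1,s}}\ge\frac{10}9(5S+3)\ge q,\qquad\frac{\bar c_{t,s}}{\bar c_{t+1,s}}\ge\frac{52}9(S+1)\ge q.
$$

Thus $c_{t,s}$ and $\bar c_{t,s}$ are at least $q^{s-t}$. Theorem 2 therefore applies, and its bounds are no larger than those claimed. □

REMARKS.

1. The constants $c_{t,T}$ and $\bar c_{t,T}$ contain the factor $((T-t)!)^2$. Theorem 2 removes it from the bounds and from the condition on the tuning parameters.

2. OQC do not list $b>10/21$ as a hypothesis, but their argument requires it. It takes $\gamma=1/(21b-8)\ge0$, and their Lemma 1 bounds a norm by a positive multiple of $1/(1-2\gamma)$. The printed statement does not extend to all $b>0$. Indeed, $K_1$ is undefined at $b=10/21$ and negative just below it.

   At $b=38/105$ we have $K_1=0$, and the statement is false. To see this, take $T=1$, a uniform random sign $A_1$, $\Phi_1=b(1,A_1)^{\mathsf T}$, zero weights, and $Y_1=A_1/\sqrt n+\varepsilon$ with independent standard normal noise. For large $n$ we have $\theta^*\in\Theta$, so the printed bound is zero. Yet least squares selects the wrong treatment with probability tending to $P(\varepsilon<-1)>0$.

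   The restriction excludes no model, since $b$ can always be increased in (A4). Theorem 2 above holds for every $b>0$.

3. When the proof of Theorem 4 of OQC expands the prediction error, it uses $E[\Phi_t(Q_t^o-\Phi_t^{\mathsf T}\theta_t^*)]=0$. This can fail for $t<T$ if a later model is misspecified. Let $T=2$, let $A_1,O_2,A_2$ be independent uniform signs, and take $\Phi_t=(1,A_t)^{\mathsf T}$, $Y_1=0$ and $Y_2=O_2A_2+\varepsilon$ with independent standard normal noise. Then $\theta_1^*=\theta_2^*=0$, whereas $Q_1^o=1$. Our proof uses only the normal equations of (3.4).

## 4. Conclusion

Both value bounds for penalized A-learning follow from one recursion for the estimation error. The span controls the cost of a wrong decision and the error passed to earlier stages. Because it ignores main effects, the bound for the treatment effect model needs no separate analysis. We have not treated the companion result of OQC for Q-learning, whose pseudo-outcome does depend on the fitted main effects.

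## APPENDIX A: PROOF OF THEOREM 1

Let $\Delta_t=V_t^o(H_t)-Q_t^o(H_t,\pi_t(H_t))\ge0$. For any regime $\pi$ we have $E_\pi Q_t^o(H_t,A_t)=E_\pi[Y_t+V^o_{t+1}(H_{t+1})]$, so a telescoping sum gives

$$
\sum_tE_\pi\Delta_t=EV_1^o(H_1)-V(\pi).
$$

The left side is nonnegative, and it vanishes for a regime that maximizes each $Q_t^o$. Hence $V(\pi^o)=EV_1^o(H_1)$. The law of $H_t$ under $\pi$ has density $\prod_{s<t}1_{A_s=\pi_s(H_s)}/p_s(A_s|H_s)\le S^{t-1}$ with respect to its law under $P$. Therefore

$$
V(\pi^o)-V(\pi)\le\sum_tS^{t-1}E\Delta_t.\tag{A.1}
$$

Put $X_t=\frac12\|f_t-Q_t^o\|^2$. Since $\pi_t$ maximizes $f_t$, we have $\Delta_t\le\operatorname{sp}(f_t-Q_t^o)$, and (3.1) gives $E\Delta_t^2\le4SX_t$. For every $\epsilon>0$,

$$
\Delta_t\le\frac{\Delta_t^2}\epsilon+\frac\epsilon4\,1_{0<\Delta_t\le\epsilon},
\qquad\text{so by (3.3)}\qquad
E\Delta_t\le\frac{4SX_t}\epsilon+\frac{C\epsilon^{1+\alpha}}4.
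$$

Choose $\epsilon^{2+\alpha}=16SX_t/[(1+\alpha)C]$, or let $\epsilon\downarrow0$ if $X_t=0$. This gives $S^{t-1}E\Delta_t\le C_{1,t}X_t^\nu$, and (A.1) proves the first claim. The second follows in the same way, because $\operatorname{sp}(f_t-Q_t^o)=\operatorname{sp}(f_t-U_t^o)$. □

## APPENDIX B: UPPER BOUNDS FOR THE ESTIMATION ERROR

The following theorem rests on two lemmas, which are stated and proved after it. Lemma 1 is a deterministic bound for one stage. Lemma 2 supplies the event on which it is applied.

**THEOREM 3.** *Under the conditions of Theorem 2, fix $\theta\in\Theta_g$. With probability at least $1-1/n$, for all $t$,*

$$
\|\Phi_t^{\mathsf T}(\hat\theta_t-\theta_t)\|^2\le15\max_{s\ge t}q^{s-t}\frac{|I_s(\theta_s)|\lambda_s^2}{\tau_s}.
$$

*If $E[\Phi_{t2}\mid H_t]=0$ a.s. for every $t$, then on the same event, for all $t$,*

$$
\|\Phi_{t2}^{\mathsf T}(\hat\theta_{t2}-\theta_{t2})\|^2\le15\max_{s\ge t}q^{s-t}\frac{|I_{s2}(\theta_s)|\lambda_s^2}{\tau_s}.
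$$

PROOF. Divide each $\phi_{tj}$ by $\bar w_{tj}$ and multiply its coefficient by $\bar w_{tj}$. We may then assume that $\bar w_{tj}=1$ and $w_{tj}\in\{0,1\}$. Write $I_t=I_t(\theta_t)$, $F_t=\{1,\dots,J_t\}$ and

$$
\delta_t=\hat\theta_t-\theta_t,\qquad R_t=\tilde Y_t(\theta)-\Phi_t^{\mathsf T}\theta_t,\qquad D_t=\tilde Y_t(\hat\theta)-\tilde Y_t(\theta).
$$

*Constants.* Set

$$
x=\log[3TJ(J+1)n],\qquad\rho=ub\sqrt{2x/n}+u^2x/n,\qquad\kappa=\max_t|I_t|/\tau_t.
$$

We need two numerical facts:

$$
\sqrt{2S}\sum_{i\ge1}q^{-i/2}=\frac{\sqrt{2S}}{\sqrt q-1}\le\sqrt{\frac8{15}}<\frac34,\qquad\quad30\rho\kappa<\Big(\frac g3\Big)^2.\tag{B.1}
$$

The first follows from $(1+y)^2\le4+4y^2/3$ at $y=\sqrt{15S/4}$. For the second, let $z=\kappa ub\sqrt{2x/n}$, so that $z\le g^2/288$ by (3.5). Since $\tau_t\le b^2$, either $\kappa=0$ or $\kappa\ge b^{-2}$. In both cases $\kappa\le b^2\kappa^2$, and so $\rho\kappa\le z+z^2/2<g^2/270$.

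*The event and the norm.* Define the matrices

$$
Z_t=\Phi_t\Phi_t^{\mathsf T},\qquad\bar Z_t=S^{-1}\sum_a\Phi_t(H_t,a)\Phi_t(H_t,a)^{\mathsf T}.
$$

Let $\Omega$ be the event that, for all $t,j,k$,

$$
|\mathbb P_n\phi_{tj}R_t|\le\Big(\frac12-\frac g3\Big)\lambda_t,\qquad|(\mathbb P_n-E)Z_{t,jk}|\le\rho,\qquad|(\mathbb P_n-E)\bar Z_{t,jk}|\le\rho.\tag{B.2}
$$

By Lemma 2, $\Omega$ has probability at least $1-1/n$. We work on $\Omega$ and use the norm

$$
N_t(v)=\big(\|\Phi_t^{\mathsf T}v\|_n^2+2\rho|v|_1^2\big)^{1/2}.
$$

Changing the entries of a matrix by at most $\rho$ changes its quadratic form at $v$ by at most $\rho|v|_1^2$. Applying this to $\bar Z_t$ and then to $Z_t$, and using both inequalities in (3.1), we get

$$
\frac{\|\operatorname{sp}(\Phi_t^{\mathsf T}v)\|_n^2}{2S}\le v^{\mathsf T}(\mathbb P_n\bar Z_t)v\le\|\Phi_t^{\mathsf T}v\|^2+\rho|v|_1^2\le N_t(v)^2.\tag{B.3}
$$

*The recursion.* Call $B\subseteq F_t$ an *orthogonal block* if $E\phi_{tj}\phi_{tk}=0$ whenever $j\in B$ and $k\notin B$. Put

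$$
r_t(B)=\lambda_t\sqrt{|I_t\cap B|/\tau_t}+\|D_t\|_n.
$$

For the first assertion take $B_t=F_t$ at every stage. For the second take $B_t=\{J_{t1}+1,\dots,J_t\}$, which is an orthogonal block because $E[\Phi_{t2}\mid H_t]=0$. Let

$$
v_t=(\delta_t)_{B_t},\qquad m_t=\max_{s\ge t}q^{(s-t)/2}\lambda_s\sqrt{|I_s\cap B_s|/\tau_s}.
$$

By the last inequality in (B.3), it suffices to prove that $N_t(v_t)\le\sqrt{15}\,m_t$ for all $t$.

Suppose this holds at every stage $s>t$, which is vacuous for $t=T$. The basis functions outside $B_s$ do not depend on $A_s$, so $\operatorname{sp}(\Phi_s^{\mathsf T}\delta_s)=\operatorname{sp}(\Phi_s^{\mathsf T}v_s)$. Moreover, $m_s\le q^{-(s-t)/2}m_t$. By (3.2), (B.3) and (B.1),

$$
\|D_t\|_n\le\sqrt{2S}\sum_{s>t}N_s(v_s)\le\sqrt8\,m_t,
\qquad\text{so}\qquad r_t(B_t)\le(1+\sqrt8)m_t\le\sqrt{15}\,m_t.
$$

Lemma 1 gives $N_t(v_t)\le r_t(B_t)$ and completes the induction step, provided that

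$$
\sqrt{2\rho}\;r_t(F_t)<g\lambda_t/3.\tag{B.4}
$$

Run the induction first with $B_t=F_t$. The condition $\lambda_t^2\ge q\lambda_{t+1}^2$ gives $m_t\le\lambda_t\sqrt\kappa$. At each step, then, $2\rho\,r_t(F_t)^2\le30\rho\kappa\lambda_t^2$, and (B.4) follows from (B.1). This proves the first assertion and establishes (B.4) for every $t$. Since (B.4) does not involve $B_t$, the induction also goes through for the treatment blocks. □

**LEMMA 1.** *On $\Omega$, if (B.4) holds at stage $t$, then $N_t((\delta_t)_B)\le r_t(B)$ for every orthogonal block $B\subseteq F_t$.*

PROOF. Drop the subscript $t$, and put $v=\delta_B$ and $\mu=g\lambda/3$. The optimality conditions for (2.1) are

$$
\mathbb P_n\big[\phi_j(R+D-\Phi^{\mathsf T}\delta)\big]=\tfrac12\lambda w_j\zeta_j,\qquad|\zeta_j|\le1,\quad\zeta_j\hat\theta_j=|\hat\theta_j|.
$$

For $j\notin I$ we have $w_j=1$ and $\delta_j=\hat\theta_j$, so $w_j\zeta_j\delta_j=|\delta_j|$. For $j\in I$ we have $w_j\zeta_j\delta_j\ge-|\delta_j|$. Multiplying by $\delta_j$ and summing over $j\in B$ gives

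$$
\mathbb P_n\big[(\Phi^{\mathsf T}v)(R+D-\Phi^{\mathsf T}\delta)\big]\ge\tfrac12\lambda|v|_1-\lambda|v_I|_1.
$$

By (B.2), $\mathbb P_n[(\Phi^{\mathsf T}v)R]\le(\lambda/2-\mu)|v|_1$. By (A2) and (B.3), $|v_I|_1\le\sqrt{|I\cap B|/\tau}\,N(v)$. Therefore

$$
\mathbb P_n\big[(\Phi^{\mathsf T}v)(\Phi^{\mathsf T}\delta)\big]+\mu|v|_1\le\lambda|v_I|_1+\|D\|_n\|\Phi^{\mathsf T}v\|_n\le r(B)N(v).\tag{B.5}
$$

We claim that $2\rho|\delta|_1\le\mu$. Otherwise $\delta\ne0$ and $\omega=\mu/(2\rho|\delta|_1)<1$. Then (B.5) with $B=F$ gives

$$
r(F)N(\delta)\ge\|\Phi^{\mathsf T}\delta\|_n^2+2\omega\rho|\delta|_1^2\ge\omega N(\delta)^2\ge\omega\sqrt{2\rho}\,|\delta|_1N(\delta)=\frac{\mu}{\sqrt{2\rho}}N(\delta),
$$

which contradicts (B.4).

Now let $B$ be any orthogonal block. By (B.2), $|\mathbb P_n\phi_j\phi_k|\le\rho$ for $j\in B$ and $k\notin B$. Using the claim and $|\delta|_1=|v|_1+|\delta-v|_1$, we see that the left side of (B.5) is at least

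$$
\|\Phi^{\mathsf T}v\|_n^2-\rho|v|_1|\delta-v|_1+2\rho|\delta|_1|v|_1\ge N(v)^2.
$$

Hence $N(v)\le r(B)$. □

**LEMMA 2.** *The event $\Omega$ defined by (B.2) has probability at least $1-1/n$.*

PROOF. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 2.10, applied to $X$ and $-X$). If $E|X|^l\le\frac{l!}2(Mb)^2(Mu)^{l-2}$ for some $M>0$ and all integers $l\ge2$, then for each $y>0$, with probability at least $1-2e^{-y}$,

$$
|(\mathbb P_n-E)X|\le M\big(b\sqrt{2y/n}+uy/n\big).\tag{B.6}
$$

By (A3) and (A4), $E|\phi_{tj}|^l\le b^2u^{l-2}$. Thus $Z_{t,jk}$ meets the moment condition with $M=u$. So does $\bar Z_{t,jk}$, by Jensen's inequality, because (C3) gives $|\bar Z_{t,jk}|\le E[\,|Z_{t,jk}|\mid H_t]$. These symmetric matrices have at most $TJ(J+1)$ distinct entries in all. Taking $y=x$ in (B.6), we find that the last two conditions in (B.2) fail with total probability at most $2/(3n)$.

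Next we bound the mean of $\phi_{tj}R_t$. The normal equations for (3.4) state that $E[\phi_{tj}(\tilde Y_t(\theta^*)-\Phi_t^{\mathsf T}\theta_t^*)]=0$. Subtract this, and apply the Cauchy–Schwarz inequality, (3.2) and (3.1), followed by (3.5) and (B.1):

$$
\begin{aligned}
|E\phi_{tj}R_t|&\le b\Big(\|\Phi_t^{\mathsf T}(\theta_t-\theta_t^*)\|+\sqrt{2S}\sum_{s>t}\|\Phi_s^{\mathsf T}(\theta_s-\theta_s^*)\|\Big)\\
&\le\frac{5-4g}{21}\cdot\frac74\,\lambda_t=\Big(\frac5{12}-\frac g3\Big)\lambda_t.
\end{aligned}
$$

It remains to bound the fluctuation of $\phi_{tj}R_t$ by $\lambda_t/12$. By (A3) and (3.5), $\|\Phi_s^{\mathsf T}\theta_s-Q_s^o\|_\infty\le2\eta$ for all $s$. So (3.2) gives

$$
|R_t-\varepsilon_t|\le2\eta+4(T-t)\eta\le2L_t.
$$

By (A1) and Minkowski's inequality,

$$
E|\phi_{tj}R_t|^l\le E|\phi_{tj}|^l\,E(|\varepsilon_t|+2L_t)^l\le\frac{l!}2(3L_t)^lb^2u^{l-2}.
$$

Apply (B.6) with $M=3L_t$ and $y=\log(12TJ_tn)$. The first condition in (3.6) gives $uy/n\le\frac34b\sqrt{2y/n}$, and the second then gives

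$$
|(\mathbb P_n-E)\phi_{tj}R_t|\le\frac{21}4L_tb\sqrt{2y/n}\le\frac{21}{384}\lambda_t<\frac{\lambda_t}{12}.
$$

Over all $t$ and $j$, this fails with probability at most $1/(6n)$. Hence $\Omega$ fails with probability at most $2/(3n)+1/(6n)<1/n$. □
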